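\documentclass[aps,prl,letterpaper,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}
\newcommand{\LML}{\mathrm{LML}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vh}{\mathbf{h}}

\begin{document}

\title{Quantum query complexity of the Gaussian process marginal likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian processes (GPs) are trained by evaluating the logarithm of the marginal likelihood ($\LML$). Zhao \textit{et al.} gave a quantum algorithm for this task whose cost is linear in the sparseness $s$ of the covariance matrix. We study how far it can be improved in the worst case, when the matrix is available only through an oracle for its entries and only queries are counted. For $n$ data points, a bounded dense kernel, bounded outputs and constant noise, we prove that estimating $\LML$ to within $1$ takes $\tilde\Theta(n^{5/3})$ quantum queries, against $\Theta(n^2)$ classical ones. For a known sparsity pattern, a signal-to-noise ratio $\rho\ge1$ and a data fit term of size $O(n)$, the complexity is $\tilde\Theta(n\min\{s,(\rho s)^{2/3}\})$. At a sufficiently small constant error per data point, $\tilde\Omega(s^{5/6})$ queries are still necessary. The $\sqrt s$ scaling known for matrices of bounded norm therefore does not extend to bounded kernels. Finally, for every $\eta>0$ there is a constant error per data point at which the log determinant alone needs $\Omega(s^{2/3-\eta})$ queries.
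\end{abstract}
\maketitle

Supervised learning with a Gaussian process (GP) starts from a covariance function, or kernel, which describes how the outputs at different inputs are correlated \cite{GP}. Candidate kernels are compared through the logarithm of the marginal likelihood ($\LML$) of the training data. An additive error of order one in $\LML$ changes the odds between two models by a constant factor, so this is the natural accuracy for Bayesian model comparison.

The expense of such calculations has motivated quantum algorithms for GP regression \cite{QGP}, built on the quantum linear system algorithm \cite{HHL}. Zhao, Fitzsimons, Osborne, Roberts and Fitzsimons extended this approach to $\LML$ \cite{source}. Given an oracle for the entries of an $s$-sparse covariance matrix, each run of their procedure has a cost linear in $s$. For a general dense kernel on $n$ points it is linear in $n$. Later work has refined the log determinant routine \cite{LuongoShao} and studied its classical simulation and hardness \cite{EHL,Ji}.

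Under a bound on the norm, the role of sparseness is now well understood. Hamiltonian simulation for unit time has a query cost of order $\sqrt s$ times the largest Euclidean norm of a column \cite{Low,LiWang}. Solving a linear system to constant accuracy costs $\sqrt s$ times the condition number, and this is optimal \cite{BHK,Mori,Patel}, also for positive definite matrices \cite{DongFan}. A kernel, however, comes with a bound on its \emph{entries}, and the norm of its matrix can be of order $s$. Lowe, Kim and Bondesan showed that such growth is typical, and that it removes the exponential speed-up of the existing GP algorithms \cite{LKB}. Their argument leaves open what other algorithms could achieve. In this work we answer that question, up to logarithmic factors, for additive error one, and we give lower bounds for coarser errors.

We first describe the model, the results and the tools that we need. We then give an algorithm which reads some columns classically and treats the remainder quantumly. Next we construct kernels on which it is optimal, and prove a separate bound for the log determinant. We end with the consequences for training and the gaps that remain.

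Consider a zero-mean GP with outputs $\vy\in\mathbb R^n$, in units where the noise variance is one. Let $K$ be the positive semi-definite covariance matrix and let $A=I+K$. Then \cite{GP}
\begin{equation}
\LML=-\tfrac12\log\det A-\tfrac12D-\tfrac n2\log2\pi,
\end{equation}
where $D=\vy^TA^{-1}\vy$ is the ``data fit'' term. We assume $K_{ii}\le\rho$, where $\rho\ge1$ is the signal-to-noise ratio. We also assume $D\le2n$. This holds whenever all $|y_i|\le1$, and with high probability when $\vy$ is drawn from the model. The constant $2$ is immaterial. The matrix $K$ vanishes outside a symmetric pattern with at most $s\le n$ positions per row, so that $\|K\|\le\kappa:=\rho s$. The dense case is $s=n$.

The algorithm knows $\vy$ and the pattern. It learns about $K$ only through the oracle $|i,j,z\rangle\mapsto|i,j,z\oplus K_{ij}\rangle$. The entries are fixed-point numbers with a given number of fractional bits, at least $10\log_2n$. This is the quantum version of the kernel query model \cite{FWY}. Let $Q(\Delta)$ be the worst-case number of queries needed to estimate $\LML$ to within $\Delta$ with probability $2/3$. Tildes hide factors polylogarithmic in $n\rho$, and in lower bounds only factors polylogarithmic in $s$. Throughout, $s$ is sufficiently large and $c=10^{-11}$. No constant has been optimised.

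Our main result is that, for $1\le\Delta\le cs$,
\begin{align}
Q(\Delta)&=\tilde O\big(n\min\{s,\ \kappa^{2/3}\Delta^{-2/3}\}\big),\label{upper}\\
Q(\Delta)&=\tilde\Omega\big(n\min\{s/\Delta,\ \kappa^{2/3}\Delta^{-5/6}\}\big).\label{lower}
\end{align}
At $\Delta=1$ these agree in all of $n$, $s$ and $\rho$:
\begin{equation}
Q(1)=\tilde\Theta\big(n\min\{s,\kappa^{2/3}\}\big).\label{main}
\end{equation}
The second result concerns $\rho=1$ with the additional promise $\|K\|\le\Lambda$. For $1\le\Delta\le cn$ and $2\cdot10^8\le\Lambda\le(s\min\{\Delta,s\})^{1/3}$, the complexity is
\begin{equation}
Q_\Lambda(\Delta)=\tilde\Theta\big(n\sqrt{s\Lambda}/\Delta\big).\label{norm}
\end{equation}
Taking the largest allowed $\Lambda$ gives $Q(\epsilon n)=\tilde\Omega(s^{5/6})$ for every constant $0<\epsilon\le c$. All of these lower bounds hold for $D$ alone. The third result is that for every $\eta>0$ there is an $\epsilon>0$ such that estimating $\log\det A$ to within $\epsilon n$, with $\rho=1$, takes
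\begin{equation}
\Omega\big(s^{2/3-\eta}\big)\label{logdet}
\end{equation}
queries.

Classically, error one costs $\Theta(ns)$ queries. To see this, take a pattern of diagonal blocks of size $s$, with $K=I$ and all $y_i=1$. Setting $K_{ij}=K_{ji}=1$ for seven random disjoint pairs in the pattern raises $\LML$ by $\frac72(\frac13+\log\frac43)>2$, and $o(ns)$ queries are unlikely to find any of them. Thus \eqref{main} gives a polynomial query advantage in $s$ at constant noise, and at most a polylogarithmic one once $\rho\ge\sqrt s$.

We will use two published results. The first is the tightness of the adversary bound \cite{LMRSS}. Let $f$ be a function, not necessarily Boolean, on a set of strings of fixed length over a finite alphabet. Up to absolute constant factors, its bounded-error quantum query complexity is the least $T$ for which there are real vectors $u_{x,e},v_{x,e}$ with
\begin{equation}
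\sum_{e:\,x_e\ne x'_e}\langle u_{x,e},v_{x',e}\rangle=1\label{adv}
\end{equation}
whenever $f(x)\ne f(x')$, and with $\sum_e\|u_{x,e}\|^2\le T$ and $\sum_e\|v_{x,e}\|^2\le T$ for all $x$. In particular, suppose that \eqref{adv} holds for all $x\in X_0$ and $x'\in X_1$, with $\sum_e\|u_{x,e}\|^2\le T_0$ and $\sum_e\|v_{x',e}\|^2\le T_1$. Then $X_0$ can be distinguished from $X_1$ with $O(\sqrt{T_0T_1})$ queries. Indeed, we may rescale the two families by reciprocal factors and let the vectors of each input serve as both $u$ and $v$.

The second concerns a $p\times r$ matrix of independent standard Gaussians, with $r\le p$. With probability at least $1-2\mathrm e^{-t^2/2}$, all of its singular values lie in the interval \cite{DS}
\begin{equation}
\big[\sqrt p-\sqrt r-t,\ \sqrt p+\sqrt r+t\big].\label{gauss}
\end{equation}

We also need the following lemma. It adapts the polynomial method for mean estimation \cite{BBCMW,NW} to Gaussian inputs whose covariance may have low rank.

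\textit{Lemma.} Let $\vh\in\mathbb R^M$ be Gaussian with mean $\vh_0+t\nu$, where $\nu\in[-1,1]^M$, and with covariance $\Sigma$. Suppose that every principal submatrix of $\Sigma$ of order at most $2q$ has all eigenvalues at least $a^2>0$. Let $P(t)$ be the acceptance probability of an algorithm making $q\ge1$ queries to the coordinates of $\vh$, each rounded to a finite alphabet. Then $P$ extends to an entire function, and
\begin{equation}
|P(z)|\le\mathrm e\quad\text{for }|\mathrm{Im}\,z|\le\frac1\omega,\label{lemma}
\end{equation}
where $\omega=(q/a)\sqrt{8\log(2M+1)}$. In particular, $|P'(t)|\le\mathrm e\,\omega$ for real $t$.

To prove this, put $k=2q$ and $\ell=\log(2M+1)$. The acceptance probability $p(\vh)\in[0,1]$ on a fixed input is a sum of functions of at most $k$ coordinates each \cite{BBCMW}. Let $\vh^J$ denote $\vh$ with the coordinates outside $J$ set to zero, and define
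\[
p_S(\vh)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}p(\vh^J).
\]
By inclusion--exclusion, $p=\sum_Sp_S$, and $p_S=0$ for $|S|>k$. Each $p_S$ depends only on the coordinates in $S$ and is bounded by $2^{|S|}$. Hence $\sum_S\sup|p_S|\le\mathrm e^{k\ell}$.

The expectation of $p_S$ is its integral against a non-degenerate Gaussian density on $\mathbb R^S$, and so it is entire in $t$. Replacing $t$ by $t+\mathrm it'$ multiplies the modulus of that density by
\[
\exp\big(t'^2\nu_S^T\Sigma_S^{-1}\nu_S/2\big)\le\exp\big(kt'^2/(2a^2)\big).
\]
Therefore $|P|\le\mathrm e^{2k\ell}$ on the strip $|t'|\le a\sqrt{2\ell}$, while $|P|\le1$ on the real axis. Hadamard's three-lines theorem gives $|P(t+\mathrm it')|\le\mathrm e^{\omega|t'|}$ on the strip. Since $1/\omega\le a\sqrt{2\ell}$, this proves \eqref{lemma}. Cauchy's estimate then bounds $P'$, which completes the proof.

We now describe the algorithm. It uses a Nystr\"om approximation \cite{WS} to reduce the cost of estimation, as is done classically for $\LML$ in \cite{Wenger}. The remainder is handled by an adversary form of the column-norm scaling in \cite{Low,LiWang,BHK}. Write $F=\log\det A+D$, and fix an integer $m\ge1$.

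\textit{Step 1.} Choose $t$ uniformly from $\{0,\dots,m-1\}$. Read $t$ independent uniformly random columns of $K$, using at most $(m-1)s$ queries. Starting from $R=K$, each chosen column $j$ defines the Cholesky update
\[
R\leftarrow R-R\mathbf e_j\mathbf e_j^TR/R_{jj},
\]
where $\mathbf e_j$ is a standard basis vector. The update is skipped if $R_{jj}=0$. The residual $R$ stays positive semi-definite, and $K-R$ is determined by the columns read.

An update lowers $R_{ii}$ by at least $R_{ij}^2/\rho$, and the total decrease over $m$ updates is at most $\rho$. Averaging over the columns and over $t$, as in correlation rounding \cite{BRS}, shows that the final residual satisfies
\begin{equation}
\E\sum_jR_{ij}^2\le r:=n\rho^2/m\quad\text{for every }i.\label{resid}
\end{equation}

\textit{Step 2.} Restrict attention to inputs whose residual is small. Let $\alpha=A^{-1}\vy$, and let $a_i$ be the function $z\mapsto(A+zI)^{-1}\mathbf e_i$ in $L^2([0,\infty);\mathbb R^n)$. Put $g_i^\pm=a_i\oplus(\pm\alpha_i)$. Since $A\succeq I$,
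\[
\sum_i\|g_i^\pm\|^2=\Tr A^{-1}+\|\alpha\|^2\le n+D\le3n.
\]
Call a matrix \emph{regular} if it satisfies the assumptions of the model, agrees with the columns read, and has $\sum_{ij}\|g_i^\pm\|^2R_{ij}^2\le30nr$. The vectors $g_i^\pm$ do not depend on the choices in Step 1. By \eqref{resid} and Markov's inequality, the true input is regular with probability at least $9/10$.

\textit{Step 3.} For a threshold $F_0$, distinguish regular inputs with $F\ge F_0+\Delta$ from those with $F\le F_0-\Delta$. To bound the cost, take two regular inputs $K$ and $K'$, so that $A-A'=R-R'$. The resolvent identity gives $D-D'=-\alpha^T(A-A')\alpha'$ and
\[
\log\frac{\det A}{\det A'}=\int_0^\infty\!\Tr\big[(A+zI)^{-1}(A-A')(A'+zI)^{-1}\big]dz.
\]
Adding these, we obtain
\[
F-F'=\sum_{(i,j):\,K_{ij}\ne K'_{ij}}(R_{ij}-R'_{ij})\langle g_i^+,g_j'^-\rangle.
\]
For $(i,j)$ in the pattern, and with $\lambda=(s/r)^{1/4}$, the summand is the inner product of
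\[
g_i^+\otimes(\lambda R_{ij},\lambda^{-1})\quad\text{and}\quad g_j'^-\otimes(\lambda^{-1},-\lambda R'_{ij}).
\]
In either family, the squared norms sum to at most $30nr\lambda^2+3ns/\lambda^2=33n\sqrt{sr}$.

Now let $F\ge F_0+\Delta$ and $F'\le F_0-\Delta$. Tensor the two families with the functions $\mathrm e^{-(F-F_0)z}$ and $\mathrm e^{-(F_0-F')z}$ in $L^2([0,\infty))$, respectively. These functions have inner product $1/(F-F')$ and squared norms at most $1/(2\Delta)$. The resulting vectors satisfy \eqref{adv}, and they span a finite-dimensional space because there are finitely many inputs. The test therefore takes $O(n\sqrt{sr}/\Delta)$ queries.

\textit{Step 4.} Run a binary search over $0\le F\le n\log(1+\rho)+2n$, repeating each test so that the total failure probability is below $1/10$. Either answer is acceptable when $|F-F_0|<\Delta$. This locates $F$ to within $2\Delta$, and hence $\LML$ to within $\Delta$.

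The total cost is $(m-1)s+\tilde O(n\sqrt{sr}/\Delta)$. Choosing $m=\lceil(n/s)(\kappa/\Delta)^{2/3}\rceil$, or reading the whole matrix if that is cheaper, proves \eqref{upper}. If $\|K\|\le\Lambda$, we can instead omit Step 1 and take $r=\rho\Lambda$, because $(K^2)_{ii}\le\Lambda K_{ii}$. This proves the upper bound in \eqref{norm}. With $\Lambda=\kappa$ it also gives $Q(\Delta)=\tilde O(n\kappa/\Delta)$, which has the linear sparseness dependence of \cite{source} and saves nothing at $\Delta=1$.

Next we turn to the lower bound. The idea is simplest for $s=n$ and $\rho=\Delta=1$. Shifting half of one row of $K$ by about $1/n$ can change $D$ by a constant. We hide this shift under a random Gram matrix of rank $d$, whose entries have size $1/\sqrt d$. An algorithm may learn the $d$ features of the row and subtract their contribution, or it may average the contribution away with $n/\sqrt d$ queries. The lemma will show that nothing is much better, and the two costs meet at $d=n^{2/3}$.

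The difficulty is to add up the costs of different rows, since each entry of the Gram matrix depends on two of them. We do so by using the vectors in \eqref{adv} to assign a query cost to each row, in the spirit of quantum Las Vegas complexity \cite{BY}.

Let $1\le\Delta\le2cs$, and suppose that $T$ queries suffice to estimate $D$ to within $4\Delta$ on the inputs below. Evaluating $\LML$ at $\vy$ and at the zero vector shows that we may take $T=O(Q(\Delta))$. Put
\[
N=\lfloor s/2\rfloor,\qquad\theta=\frac{10^{-10}}{\Delta},\qquad\mu=\frac1{128N\sqrt\theta},
\]
so that $\theta N\ge1$. Choose an integer $d$ and a number $\gamma>0$ with
\begin{equation}
N^{1/4}\le d\le10^{-8}N,\qquad\gamma\le\min\Big\{\frac\rho8,\frac{\sqrt d}{\log N}\Big\}.\label{range}
\end{equation}
The argument has five steps.

\textit{Step 1.} Construct a random block with $N$ \emph{active} points and $N$ \emph{reference} points. Draw a vector from $\mathcal N(0,I_d/d)$ independently for each point, and then subtract from the reference vectors their common mean. Call the results $\vw_l$, and let $W$ have these as its rows. Give each active point an independent bit $b_l$, equal to $1$ with probability $\theta$, and the output $y_l=0$. Each reference point has $b_l=0$ and $y_l=1$. Thus $W^T\vy=0$ and $\vb^T\vy=0$. The block is
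\begin{equation}
K=C+\gamma WW^T+\mu(\vb\vy^T+\vy\vb^T).\label{block}
\end{equation}
Here $C$ is diagonal, with $C_{ll}=\frac12$ at reference points and $C_{ll}=\frac12+\gamma(1-\|\vw_l\|^2)$ at active points. The diagonal of $K$ is therefore constant on the active points.

Call the block \emph{valid} if $\|\vb\|^2\le1024\,\theta N$, $\|W\|^2\le4N/d$, and every point satisfies
\begin{equation}
\big|\|\vw_l\|^2-1\big|\le\frac{\log N}{8\sqrt d}.\label{length}
\end{equation}
In a valid block, $\frac38\le C_{ll}\le\frac58$ and the last term of \eqref{block} has norm at most $\frac14$. Hence $K\succeq I/8$, $K_{ll}\le3\rho/4$ and $\|K\|\le\frac78+4\gamma N/d$.

The full input is block diagonal, with $\lfloor n/(2N)\rfloor$ independent blocks, and so it has at least $n/4$ active points. Invalid blocks are replaced by $I/2$. Leftover points have zero covariance and zero output. Finally, the entries are rounded. Rounding changes $K$ by at most $n^{-9}$ in norm and $D$ by at most $n^{-8}$. Every input obtained in this way satisfies the assumptions of the model, and has $\|K\|\le1+4\gamma N/d$.

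\textit{Step 2.} Fix an active point $i$. Its \emph{environment} consists of all the random choices except $\vw_i$ and $b_i$. Within its block, a subscript $-$ will mean that point $i$ is omitted. Put $\zeta=W_-^T(I+C_-)^{-1}\vb_-$ and $k_0=\lfloor d/(64\log2N)\rfloor$. Call the environment \emph{good} if the following hold:

(a) the other points satisfy \eqref{length}, and $\|\vb_-\|^2\le1000\,\theta N$;

(b) the eigenvalues of $W_-^TW_-$ lie in $[N/d,3N/d]$;

(c) any $k_0$ rows of $W_-$ have Gram matrix $\succeq I/8$;

(d) $\|\zeta\|^2\le1000N$.

We claim that the environment is good with probability at least $0.99$. Condition (a) fails with probability at most $0.001+o(1)$, by \eqref{gauss} for single vectors and by Markov's inequality. Centring removes one degree of freedom, so $d\,W_-^TW_-$ is distributed as $G^TG$ for a standard Gaussian $(2N-2)\times d$ matrix $G$. By \eqref{gauss} with $t=\sqrt N/4$, condition (b) fails with probability $o(1)$.

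Any $k_0$ rows are distributed as $\Gamma^{1/2}G/\sqrt d$, where $G$ is now a standard Gaussian $k_0\times d$ matrix and $\Gamma\succeq(1-k_0/N)I\succeq I/2$. By \eqref{gauss} with $t=\sqrt d/4$, we have $GG^T\succeq dI/4$ except with probability $2\mathrm e^{-d/32}$. There are at most $\mathrm e^{d/64}$ choices of rows, so (c) fails with probability $o(1)$.

Lastly, $\zeta$ is the sum of $b_l\vw_l/(1+C_{ll})$ over the other active points. Replace each term that violates \eqref{length} by zero, which changes nothing when (a) holds. The terms are then independent, symmetric and of norm at most one, so their sum has mean squared norm at most $N$. Condition (d) thus adds at most $0.001$ to the failure probability, and the claim follows.

\textit{Step 3.} Determine the effect of $b_i$ on $D$. Suppose that the environment is good and that $\vw_i$ satisfies \eqref{length}. The block is then valid for both values of $b_i$. Put $B=I+C+\gamma WW^T$. Since $B\vy=\frac32\vy$ and $\vb^T\vy=0$, taking the Schur complement in the direction of $\vy$ shows that the unrounded block contributes
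\begin{equation}
\frac{N}{\frac32-\mu^2NU},\qquad U=\vb^TB^{-1}\vb,\label{fit}
\end{equation}
to $D$. Here $0\le\mu^2NU\le\frac1{16}$. A second Schur complement, at the point $i$, gives
\[
U=\vb_-^TB_-^{-1}\vb_-+(b_i-\chi)^2/V,
\]
where
\begin{align*}
\chi&=\gamma\vw_i^TW_-^TB_-^{-1}\vb_-,\\
V&=B_{ii}-\gamma^2\vw_i^TW_-^TB_-^{-1}W_-\vw_i.
\end{align*}
The first term of $U$ depends only on the environment. With $H=[\gamma^{-1}I+W_-^T(I+C_-)^{-1}W_-]^{-1}$, the Woodbury identity yields
\[
\chi=\vw_i^TH\zeta,\qquad V=1+C_{ii}+\vw_i^TH\vw_i.
\]
By (b), $\|H\|\le2d/N$, and so $1\le V\le2$. Given only the good environment, $\chi$ is a centred Gaussian, and by (d) its variance is at most $4000d/N$. Hence $|\chi|\le\frac14$ with probability at least $0.999$.

When $|\chi|\le\frac14$, the second term of $U$ is at most $\frac2{32}$ if $b_i=0$, and at least $\frac9{32}$ if $b_i=1$. Consider two inputs with the same good environment and opposite values of $b_i$. Their vectors $\vw_i$ may differ, provided that each satisfies \eqref{length} and $|\chi|\le\frac14$. By \eqref{fit}, their values of $D$ differ by at least
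\begin{equation}
\tfrac49\cdot\tfrac7{32}\,\mu^2N^2-2n^{-8}>10^4\Delta.\label{gap}
\end{equation}

\textit{Step 4.} Extract a cheap algorithm for a single bit. Divide the real line into cells of length $10^4\Delta$, with an independent uniformly random offset. Let $f(K)$ be the cell containing $D$. We define $f$ on those inputs from Step 1 for which $D$ is more than $4\Delta$ from every cell boundary. Any given input is in this domain with probability at least $0.999$.

For each offset, $T$ queries compute $f$, so we may fix vectors satisfying \eqref{adv} with squared norms summing to $O(T)$. Let $Z_i(K)$ be the sum of $\|u_{K,e}\|^2+\|v_{K,e}\|^2$ over the positions $e$ in row $i$ or column $i$. Set $Z_i(K)=0$ outside the domain of $f$. Each position involves at most two points, and so $\sum_iZ_i(K)=O(T)$ always. Some active point $i$ therefore has $\E Z_i=O(T/n)$. For this point, Markov's inequality provides numbers
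\[
T_0=O(T/n),\qquad T_1=O\big(T/(n\theta)\big)
\]
such that $\Pr[Z_i>T_\beta\mid b_i=\beta]\le0.001$ for $\beta=0,1$.

Call a draw with $b_i=\beta$ \emph{typical} if the environment is good, $\vw_i$ satisfies \eqref{length}, $|\chi|\le\frac14$, the input is in the domain of $f$, and $Z_i\le T_\beta$. Given either value of $b_i$, a draw is atypical with probability at most $0.02$. The environment and the offset are independent of $b_i$. We can therefore fix them so that the two probabilities of an atypical draw, now over $\vw_i$ alone, sum to at most $0.04$. This environment is necessarily good.

Let $X_\beta$ be the set of inputs arising from the remaining typical draws with $b_i=\beta$. By \eqref{gap}, $f$ takes different values on any member of $X_0$ and any member of $X_1$. All of these inputs agree outside the off-diagonal entries of row and column $i$ of one block, so only those positions contribute to \eqref{adv}. Consequently there is an algorithm which queries only those entries, and which distinguishes $X_0$ from $X_1$ with error at most $1/3$ using
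\begin{equation}
q=O\big(\sqrt{T_0T_1}\big)=O\big(T/(n\sqrt\theta)\big)\label{local}
\end{equation}
queries.

\textit{Step 5.} Run this algorithm on the rounded coordinates of the Gaussian vector
\[
\vh=\gamma W_-\vw_i+t\,\vy_-,
\]
and let $P(t)$ be the probability that it answers $1$. On a typical draw with $t=\mu b_i$, this vector is exactly the off-diagonal part of row $i$ of \eqref{block}. Thus $P(\mu)-P(0)\ge\frac13-0.04>\frac14$. The covariance of $\vh$ is $(\gamma^2/d)W_-W_-^T$. If $2q\le k_0$, then by (c) the lemma applies with $a^2=\gamma^2/(8d)$, and it gives $\mathrm e\,\omega\mu>\frac14$. In either case, $q=\tilde\Omega(\min\{d,\gamma/(\mu\sqrt d)\})$. Combining this with \eqref{local}, we conclude that
\begin{equation}
T=\tilde\Omega\Big(n\min\Big\{\frac d{\sqrt\Delta},\ \frac{\gamma s}{\Delta\sqrt d}\Big\}\Big).\label{master}
\end{equation}

It remains to choose the parameters. Take
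\[
d=\big\lfloor\min\{10^{-8}N,(\kappa^2/\Delta)^{1/3}\}\big\rfloor,
\]
and the largest $\gamma$ allowed by \eqref{range}. This $d$ is permitted because $\kappa^2/\Delta\ge s$. The first term in the minimum in \eqref{master} is then of order $\min\{s/\sqrt\Delta,\kappa^{2/3}\Delta^{-5/6}\}$. The second is at least $\min\{\frac18\kappa^{2/3}\Delta^{-5/6},s/(\Delta\log N)\}$. This proves \eqref{lower}, and with it \eqref{main}.

For \eqref{norm}, take $\gamma=\frac18$ and $d=\lceil N/\Lambda\rceil$. These satisfy \eqref{range} and ensure $\|K\|\le\Lambda$. When $\Lambda=O((s\Delta)^{1/3})$, the bound \eqref{master} becomes $\tilde\Omega(n\sqrt{s\Lambda}/\Delta)$, which settles $\Delta\le2cs$. For $2cs<\Delta\le cn$, use $J=\lceil\Delta/(2cs)\rceil$ identical copies of an instance on $\lfloor n/J\rfloor\ge s$ points, padded with zeros. Copying multiplies $D$ by $J$, and a query to any copy is a query to the original. The bound just proved, at error $\Delta/J\in[cs,2cs]$, then gives \eqref{norm}.

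We now prove the bound \eqref{logdet} for the log determinant, by combining the lemma with the moment matching method of statistics (see, for example, \cite{WY}). Let $N$ now be the largest power of two not exceeding $s$, let $d=\lceil N^{2/3}\rceil$, and define $k_0$ as before. Fix an $N\times d$ matrix $W$ whose rows have squared norm at most $2$ and satisfy condition (c). The estimates above show that one exists. Let $\phi_1,\dots,\phi_N$ be the orthonormal Hadamard basis, and let $G$ be a standard Gaussian $d\times d$ matrix. For $t_1,\dots,t_N\in[0,\frac14]$, put
\[
K=\frac I4+\frac1{48}W\Big(3I+\frac{G+G^T}{2\sqrt d}\Big)W^T+\sum_jt_j\phi_j\phi_j^T.
\]
By \eqref{gauss}, $\|G\|\le3\sqrt d$ with probability $1-o(1)$. The middle term is then positive semi-definite, with rank at most $d$ and diagonal at most $\frac14$. So $K\succeq I/4$ and $K_{ll}\le\frac34$, and the rounded matrix is an allowed input with $\vy=0$. The middle term changes the log determinant by at most $d\log(1+N)$, whence
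\begin{equation}
\log\det(I+K)=\sum_j\log(\tfrac54+t_j)+o(N).\label{spectral}
\end{equation}

Consider an algorithm making $q\le N^{2/3-\eta}$ queries, so that $4q\le k_0$. For fixed $t_1,\dots,t_N$, the entries on and above the diagonal are jointly Gaussian. A combination of at most $2q$ of them, with a unit coefficient vector, can be written as $\Tr(\Xi K)$. Here $\Xi$ is symmetric, is supported on at most $4q$ indices, and has squared Frobenius norm $\|\Xi\|_F^2\ge\frac12$. By (c), the variance of this combination is
\[
\frac{\|W^T\Xi W\|_F^2}{48^2d}\ge\frac{1}{128\cdot48^2d}.
\]
The parameter $t_j$ shifts each entry by $\pm t_j/N$. By the lemma, the acceptance probability is an entire function of any one $t_j$, bounded by $\mathrm e$ on a disc about zero of radius $\Omega(N/(q\sqrt{d\log N}))$. This radius exceeds $N^{\eta/2}$ for large $N$. Put $k=\lceil4/\eta\rceil$. By Cauchy's estimates, the acceptance probability is within $O(N^{-2})$ of a polynomial of degree less than $k$ in $t_j\in[0,\frac14]$, whatever the other parameters are.

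Let $\pi_0$ and $\pi_1$ be the laws of $Y/(4k)$, where $Y$ is binomial with parameters $(k,\frac12)$, conditioned to be even or odd respectively. The expectations of a function under these laws differ by $\pm2^{1-k}$ times its $k$th finite difference. They therefore agree for polynomials of degree less than $k$. For $\log(\frac54+t)$ they differ by some $g>0$ depending only on $k$, because the $k$th derivative never vanishes.

Draw the $t_j$ independently, and change their laws from $\pi_0$ to $\pi_1$ one at a time. The acceptance probability moves by $O(1/N)$ in total. On the other hand, by \eqref{spectral} and the law of large numbers, an estimate of the log determinant to within $gN/4$ distinguishes the two cases. Such an estimate therefore needs more than $N^{2/3-\eta}$ queries. Taking $\lfloor n/N\rfloor$ identical copies, padded with zeros, proves \eqref{logdet} with $\epsilon=g/8$.

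Returning to training, one might hope that the variation of $\LML$ in a training step, which is the quantity considered in \cite{source}, is easier to estimate than $\LML$ itself. This fails already for an overall amplitude hyper-parameter, which replaces $A$ by $\tau A$. The step from $\tau=1$ to $\tau=2$ changes $\LML$ by $D/4-\frac n2\log2$, and the optimal amplitude is $D/n$. For dense kernels with $\rho=1$, estimating that single variation to within $1$ thus takes $\tilde\Theta(n^{5/3})$ queries. Finding the optimal amplitude to a small constant error takes $\tilde\Omega(n^{5/6})$ queries. Finding it to within $n^{-1/2}$, the scale of its statistical uncertainty, takes $\tilde\Omega(n^{5/4})$.

We have determined, up to logarithmic factors, the number of quantum kernel queries needed to compute $\LML$ to within one. We have also shown that the linear sparseness dependence of \cite{source} cannot be reduced below the power $5/6$ for general bounded kernels, even at a small constant error per data point. At that error the true exponent lies between $5/6$ and $1$, and we have not determined it. Nor have we shown that \eqref{logdet} is tight. Our upper bounds count queries, and we make no claim about their gate complexity. Our lower bounds concern access to entries. They do not apply when the input points or a precomputed data structure are supplied, and they leave intact the logarithmic cost per run obtained in \cite{source} for constant $s$.

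\begin{thebibliography}{99}
\bibitem{GP} C. E. Rasmussen and C. K. I. Williams, \textit{Gaussian Processes for Machine Learning} (MIT Press, 2006).
\bibitem{QGP} Z. Zhao, J. K. Fitzsimons, and J. F. Fitzsimons, Phys. Rev. A \textbf{99}, 052331 (2019).
\bibitem{HHL} A. W. Harrow, A. Hassidim, and S. Lloyd, Phys. Rev. Lett. \textbf{103}, 150502 (2009).
\bibitem{source} Z. Zhao, J. K. Fitzsimons, M. A. Osborne, S. J. Roberts, and J. F. Fitzsimons, \textit{Quantum algorithms for training Gaussian processes}, Phys. Rev. A \textbf{100}, 012304 (2019).
\bibitem{LuongoShao} A. Luongo and C. Shao, arXiv:2011.06475.
\bibitem{EHL} R. Edenhofer, A. Hasegawa, and F. Le Gall, arXiv:2509.20183.
\bibitem{Ji} Z. Ji, T. Li, C. Shao, X. Wang, and Y. Zhang, arXiv:2604.01519.
\bibitem{Low} G. H. Low, \textit{Hamiltonian simulation with nearly optimal dependence on spectral norm}, in Proc. STOC (2019).
\bibitem{LiWang} Z. Li and C. Wang, arXiv:2610.02030. See also D. W. Berry, A. Rawat, S. Simon, and G. H. Low, arXiv:2610.02939.
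\bibitem{BHK} C. Bravo-Prieto, A. W. Harrow, and R. Kothari, arXiv:2609.35660.
\bibitem{Mori} H. Mori, Y. Kikuchi, M. Benedetti, and M. Rosenkranz, arXiv:2601.16697.
\bibitem{Patel} D. Patel, arXiv:2609.22445.
\bibitem{DongFan} Z. Dong and X. Fan, arXiv:2612.21106.
\bibitem{LKB} D. Lowe, M. S. Kim, and R. Bondesan, arXiv:2505.22502.
\bibitem{FWY} M. Fernandez, D. P. Woodruff, and T. Yasuda, arXiv:1905.06394.
\bibitem{LMRSS} T. Lee, R. Mittal, B. W. Reichardt, R. \v{S}palek, and M. Szegedy, \textit{Quantum query complexity of state conversion}, in Proc. FOCS (2011), Theorem 1.1.
\bibitem{DS} K. R. Davidson and S. J. Szarek, in \textit{Handbook of the Geometry of Banach Spaces}, Vol. 1 (Elsevier, 2001), Theorem II.13.
\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, J. ACM \textbf{48}, 778 (2001).
\bibitem{NW} A. Nayak and F. Wu, \textit{The quantum query complexity of approximating the median and related statistics}, in Proc. STOC (1999).
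\bibitem{WS} C. K. I. Williams and M. Seeger, \textit{Using the Nystr\"om method to speed up kernel machines}, in Advances in Neural Information Processing Systems 13 (2001).
\bibitem{Wenger} J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham, and J. R. Gardner, \textit{Preconditioning for scalable Gaussian process hyperparameter optimization}, in Proc. ICML (2022).
\bibitem{BRS} B. Barak, P. Raghavendra, and D. Steurer, \textit{Rounding semidefinite programming hierarchies via global correlation}, in Proc. FOCS (2011).
\bibitem{BY} A. Belovs and D. Yolcu, arXiv:2301.02003.
\bibitem{WY} Y. Wu and P. Yang, IEEE Trans. Inf. Theory \textbf{62}, 3702 (2016).
\end{thebibliography}
\end{document}
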